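\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\dist}{\mathrm{dist}}

\title[Error bounds of optimal order]{Error bounds of optimal order for regularized gap functions of polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Variational inequality, Regularized gap function, Error bound, {\L}ojasiewicz exponent, B\'ezout inequality}
\subjclass{90C33, 90C31, 90C26, 14P10}

\begin{document}

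\begin{abstract}
Let $\psi_\rho$ be the regularized gap function of a variational inequality given by polynomials of degree at most $d$ in $n$ variables, with $r+s$ constraints. We bound the distance to its zero set by a multiple of $\psi_\rho^{1/N}$. Under the Mangasarian--Fromovitz condition, Dinh and Ph\d{a}m obtained $N$ of order $d^{\,n^2+3n+(r+s)(n+2)}$. Under the same condition we obtain the optimal order $d^n$ for all but finitely many values of the parameter $\rho$, and for all values when the constraint set is convex. For every $\rho$, and with no constraint qualification, we obtain an explicit $N$ of order $d^{\,n^2}$ that is always smaller than theirs. Examples show that neither the exceptional values nor the constraint qualification can be dropped from the first result.
\end{abstract}

\maketitle

\section{Introduction}

Given a map $F\colon\R^n\to\R^n$ and a nonempty closed set $\Omega\subset\R^n$, the {\em variational inequality} asks for $x\in\Omega$ with
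\begin{equation}\label{VI}
\langle F(x),y-x\rangle\ge0\quad\text{for all}\quad y\in\Omega.\tag{VI}
\end{equation}
A standard merit function for this problem is the {\em regularized gap function} with parameter $\rho>0$ (see \cite{Auchmuty,FP,Fukushima}):
$$\psi_\rho(x):=\sup_{y\in\Omega}\phi_\rho(x,y),\qquad \phi_\rho(x,y):=\langle F(x),x-y\rangle-\frac\rho2\|x-y\|^2.$$
Its zero set $\Z_\rho:=\{x\in\Omega:\psi_\rho(x)=0\}$ consists of the points $x$ that are projections of $x-F(x)/\rho$ onto $\Omega$. For convex $\Omega$ this is the solution set of \eqref{VI}, whatever $\rho$ is. Stopping rules and convergence rates for descent methods rest on error bounds
\begin{equation}\label{EB}
c\,\dist(x,\Z_\rho)\le[\psi_\rho(x)]^{1/N}\quad\text{for all}\quad x\in\Omega\cap K.
\end{equation}
We call $N>0$ {\em admissible} for $\psi_\rho$ if for every compact set $K$ there is $c>0$ such that \eqref{EB} holds.

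Throughout the paper
$$\Omega=\{x\in\R^n: g_1(x)\le0,\dots,g_r(x)\le0,\ h_1(x)=\dots=h_s(x)=0\},$$
and $F,g_i,h_j$ are polynomial of degree at most $d$, where $d\ge1$. No monotonicity, convexity or boundedness is assumed. Dinh and Ph\d{a}m \cite[Theorem~4.1]{DP} proved that under the Mangasarian--Fromovitz constraint qualification (MFCQ) the number
$$N_{\rm DP}:=(d+2)(3d+3)^{n(n+3)+(r+s)(n+2)-1}$$
is admissible. For convex $\Omega$ they lowered it to $(d+2)(3d+3)^{2n+2r+2s-1}$. Like Li, Mordukhovich, Nghia and Ph\d{a}m \cite{LMNP}, who treat general parametric polynomial systems, they apply the gradient inequality of D'Acunto and Kurdyka \cite{DK} to a Lagrangian containing $n+1$ copies of $y$. These copies produce the term $n^2$.

Some other effective inequalities do not involve the number of constraints. Koll\'ar \cite{Kollar} obtained the order $d^n$ for a maximum of finitely many polynomials at an isolated zero. Basu and Mohammad-Nezhad \cite{BM} obtained $(8d)^{2(n+7)}$ for a pair of continuous semialgebraic functions whose graphs have quantifier-free descriptions of degree $d\ge2$. For $\psi_\rho$, quantifier elimination raises the degree to $d^{O(n)}$, so that route also leaves at least a multiple of $n^2$ in the power of $d$.

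We prove the following results.
\begin{enumerate}[(a)]
\item For every $\rho$, with no constraint qualification,
$$N_1:=4(n^2+n+1)\binom{n^2+n}{n}(2d)^{n^2}$$
is admissible (Theorem~\ref{ThmAll}). One has $N_1<N_{\rm DP}$ for all $n,d,r,s$.
\item Under (MFCQ),
$$N_2:=(111n)^{3n+5}\,d^{\,n}$$
is admissible for all but finitely many $\rho$, and for all $\rho$ if $\Omega$ is convex (Theorem~\ref{ThmGeneric}). The order $d^n$ is optimal.
\item Both restrictions in (b) are needed. Under (MFCQ), a particular $\rho$ can require $N\ge\lfloor d/2\rfloor^{(n-2)(n-3)/2}$. Without (MFCQ), a problem in $2n$ variables can require this for every $\rho$ (Examples~\ref{ExExc} and \ref{ExNoCQ}).
\end{enumerate}

The main result is (b). For all but finitely many $\rho$, a small increase of $\rho$ moves the zero set only a little. This allows errors in $\phi_\rho(x,y)$ that are small compared with $\|x-y\|^2$. We use this freedom to replace the supremum over $\Omega$ by a large finite family of problems that are linear in all variables but one. A volume estimate then controls the effect of the size of the family. We keep the Lagrangian with several copies of $y$ from \cite{DP,LMNP}. Instead of applying a gradient inequality to it, we count its critical points after a perturbation, an idea used by Koll\'ar \cite{Kollar} for isolated zeros.

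Section~\ref{S2} collects the tools. Section~\ref{S3} proves a lower estimate for polynomial minimax values, from which the error bounds are derived in Section~\ref{S4}. Section~\ref{S5} contains the examples.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\B_R(x)$ for a closed Euclidean ball, and $[t]_+:=\max\{t,0\}$. Cubes are closed and have edges parallel to the axes. We set $\dist(x,\emptyset):=1$ and
$$\Delta(x,A):=\min\{1,\dist(x,A)\}.$$
This function is $1$-Lipschitz in $x$ and does not increase when $A$ grows. Since $K$ is compact, it suffices to prove \eqref{EB} with $\Delta$ in place of $\dist$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Variational analysis}
Let $\gamma_0,\dots,\gamma_{r+2s}$ be the list of the polynomials $0,g_i,h_j,-h_j$, so that $\Omega=\{x:\max_i\gamma_i(x)=0\}$. The maximizers of $\phi_\rho(x,\cdot)$ on $\Omega$ stay bounded when $x$ does, so $\psi_\rho$ is locally Lipschitz. It is nonnegative on $\Omega$ because $\phi_\rho(x,x)=0$.

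\begin{definition}
Condition (MFCQ) holds on $\Omega$ if at each $x\in\Omega$ the vectors $\nabla h_j(x)$ are linearly independent, and some vector orthogonal to all of them has negative inner product with $\nabla g_i(x)$ whenever $g_i(x)=0$.
\end{definition}

Robinson \cite{Robinson} proved the next estimate near each point of $\Omega$. The stated form follows by compactness.

\begin{theorem}\label{Rob}
If {\rm(MFCQ)} holds on $\Omega$, then for each compact set $K\subset\R^n$ there is $C$ such that $\dist(y,\Omega)\le C\max_i\gamma_i(y)$ for all $y\in K$.
\end{theorem}

The following optimality condition is \cite[Theorem~2.1]{Clarke}, applied in a chart and combined with Carath\'eodory's theorem.

\begin{lemma}\label{Max}
Let $A$ be a compact metric space, and let $E(x,\alpha)$ and $\nabla_xE(x,\alpha)$ be continuous on $\R^n\times A$. Suppose that $\bar x$ is a local minimizer of $\max_{\alpha\in A}E(\cdot,\alpha)$ on a smooth $k$-dimensional submanifold $H$ of $\R^n$. Then there are maximizers $\alpha_0,\dots,\alpha_k$ of $E(\bar x,\cdot)$, not necessarily distinct, such that a convex combination of the $\nabla_xE(\bar x,\alpha_j)$ is normal to $H$ at $\bar x$.
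\end{lemma}

\subsection{Algebraic and semialgebraic geometry}
By the Tarski--Seidenberg theorem \cite{BCR}, a set defined by a first-order formula with polynomial data is semialgebraic. A semialgebraic subset of $\R$ of measure zero is finite. A complex polynomial is constant on each irreducible component of its critical set, so it has finitely many critical values. We need the following standard form of the B\'ezout inequality.

\begin{lemma}\label{Bez}
Split the variables into blocks of sizes $m_1,m_2,m_3$, and let $d_1,d_2,d_3$ be positive integers. Take finitely many polynomials of degree at most $d_i$ in the $i$th block, $i=1,2,3$, and $\ell$ further polynomials of degree at most $2d_i$ in the $i$th block. Their common complex zero set has at most
$$2^\ell\,\frac{(m_1+m_2+m_3)!}{m_1!\,m_2!\,m_3!}\,d_1^{m_1}d_2^{m_2}d_3^{m_3}$$
irreducible components.
\end{lemma}

\begin{proof}
The Segre--Veronese embedding of $\mathbb P^{m_1}\times\mathbb P^{m_2}\times\mathbb P^{m_3}$ of type $(d_1,d_2,d_3)$ has degree equal to the displayed number divided by $2^\ell$. The zero set is an open part of the intersection of its image with some hyperplanes and at most $\ell$ quadrics. The number of irreducible components of an intersection of equidimensional projective varieties is at most the product of their degrees \cite[Example~12.3.1]{Fulton}.
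\end{proof}

The last tool is an elementary inequality of Remez type.

\begin{lemma}\label{Vol}
Let $D\ge1$, and let $P$ be a nonzero complex polynomial of degree at most $D$ in $\ell$ variables. There is $C$ such that for all $\tau>0$ and all cubes $Q\subset\R^\ell$ of edge $\delta\le1$,
$$\mathrm{vol}\{\beta\in Q:|P(\beta)|\le\tau\}\le C\,\tau^{1/D}\delta^{-1}\,\mathrm{vol}\,Q.$$
\end{lemma}

\begin{proof}
We may assume that $\tau\le1$ and $D':=\deg P\ge1$. Choose a real unit vector $v$ at which the leading form of $P$ has a value $c\ne0$. On each line parallel to $v$ we can write $P=c\prod_{i=1}^{D'}(t-t_i)$. Hence $|P|\le\tau$ on a part of the line of length at most $2D'(\tau/|c|)^{1/D'}\le C\tau^{1/D}$. The projection of $Q$ to $v^\perp$ has volume at most $C\delta^{\ell-1}$. Now apply Fubini's theorem.
\end{proof}

\section{A lower estimate for polynomial minimax values}\label{S3}

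Let $p$ be a real polynomial such that $X:=\Omega\cap p^{-1}(0)$ is nonempty. Put $k:=n$ if $p\equiv0$, and $k:=n-1$ otherwise. Let $U$ be an open subset of a Euclidean space. Given a real polynomial $\varphi(x,y)$ and finitely many real polynomials $q_i(x,y,\omega)$, define
$$f(x,\omega):=\sup_y\{\varphi(x,y): q_i(x,y,\omega)\le0\text{ for all }i\},\qquad x\in\R^n,\ \omega\in U.$$
The vector variables $y$ and $\omega$ may be absent. We assume that
\begin{enumerate}
\item[(A1)] $f\ge0$ on $X\times U$;
\item[(A2)] $\varphi-\sum_i[q_i]_+^2\to-\infty$ as $\|y\|\to\infty$, locally uniformly in $(x,\omega)\in\R^n\times U$.
\end{enumerate}
For $L\ge k+1$, let $\mathscr U_L$ be the open set of all $b=(a,R,\omega_1,\dots,\omega_L)$ with $a\in\R^n$, $R>\dist(a,X)$ and $\omega_l\in U$. We study
$$V_L(b):=\inf_{x\in X\cap\B_R(a)}\ \max_{1\le l\le L}f(x,\omega_l).$$

Given numbers $\mu\ge1$ and $\nu,\epsilon>0$, a {\em Lagrangian} is a polynomial
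$$\LL(\xi,\beta):=E_0+\sum_{j=1}^k\lambda_j(E_j-E_0)+\kappa\,(p(x)\pm\epsilon)$$
in the variables $\xi=(x,y^0,\dots,y^k,\lambda,\kappa)$ and parameters $\beta=(a,R,\omega^0,\dots,\omega^k)$, in which each $E_j$ has one of the forms
\begin{equation}\label{Terms}
\nu(\|x-a\|^2-R^2),\qquad \nu\gamma_i(x),\qquad \varphi(x,y^j)-\mu\sum_{i\in I}q_i(x,y^j,\omega^l)^2.
\end{equation}
The index $i$, the index set $I$ and $l\in\{0,\dots,k\}$ may depend on $j$. If $p\equiv0$, the variable $\kappa$ and its term are omitted. We call these discrete choices, including the sign, the {\em type} of $\LL$. There are finitely many types, and they do not depend on $L$.

\begin{definition}
A polynomial $\LL(\xi,\beta)$ has {\em critical degree at most $D$} if, for all but finitely many $\tau\in\CC$ and for all complex vectors $\beta',\beta''$, the set of complex solutions $(\xi,\theta)$ of
\begin{equation}\label{Sys}
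\nabla_\xi\LL(\xi,\beta'+\theta\beta'')=0,\qquad\LL(\xi,\beta'+\theta\beta'')=\tau
\end{equation}
has at most $D$ irreducible components.
\end{definition}

Both error bounds will follow from the next theorem. It is important that its constant does not depend on $L$.

\begin{theorem}\label{Key}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that every Lagrangian has critical degree at most $D$, where $D\ge1$. For each $B>0$ there is $C$ with the following property. If $L\ge k+1$, if $Q\subset\mathscr U_L$ is a cube of edge $\delta\le1$ on which $\|b\|_\infty\le B$, and if $0<V_L\le\tau$ on $Q$, then
$$\delta\le C\,L^{k+1}\tau^{1/D}.$$
\end{theorem}

The proof has three steps.
\begin{enumerate}[(1)]
\item The critical values of a Lagrangian satisfy an equation of degree at most $D$ in the parameters.
\item After penalization, $V_L$ is such a critical value. So it satisfies one of finitely many equations, each involving at most $k+1$ of the $\omega_l$.
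\item By Lemma~\ref{Vol}, such equations cannot have small positive roots throughout a large cube.
\end{enumerate}

\begin{lemma}\label{Crit}
Let $\LL(\xi,\beta)$ have critical degree at most $D$. There are nonzero complex polynomials $S(\beta)$ and $P(\beta,\tau)$ such that $S(\beta)P(\beta,\tau)=0$ whenever $\tau$ is a critical value of $\LL(\cdot,\beta)$. Moreover, $\deg_\beta P\le D$, and $\deg_\tau P$ is bounded in terms of $\deg\LL$ and the number of variables.
\end{lemma}

\begin{proof}
Let $\beta$ range over $\CC^\ell$, and let $W$ be the set of pairs $(\beta,\tau)$ such that $\tau$ is a critical value of $\LL(\cdot,\beta)$. It is constructible and has finite fibres over $\CC^\ell$, so $\dim\overline W\le\ell$. Let $P$ be the squarefree equation of the union of the $\ell$-dimensional components of $\overline W$, with $P=1$ if there are none. The other components project into the zero set of a nonzero polynomial $S(\beta)$. Note that $P^{-1}(0)\setminus W$ has dimension at most $\ell-1$.

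For generic $\tau$, the polynomial $P(\cdot,\tau)$ is squarefree of degree $\deg_\beta P$, and the slice of $P^{-1}(0)\setminus W$ at height $\tau$ has dimension at most $\ell-2$. A generic line $\{(\beta'+\theta\beta'',\tau):\theta\in\CC\}$ therefore meets $W$ in a finite set with at least $\deg_\beta P$ points. Thus $\theta$ takes finitely many values, and at least $\deg_\beta P$ values, on the solution set of \eqref{Sys}. It is then constant on each irreducible component, whence $\deg_\beta P\le D$.

Similarly, for generic $\beta$ the polynomial $P(\beta,\cdot)$ has $\deg_\tau P$ distinct roots, and all of them are critical values of $\LL(\cdot,\beta)$. Their number is at most the number of components of the critical set, which the B\'ezout inequality bounds.
\end{proof}

For an injective map $\pi\colon\{0,\dots,k\}\to\{1,\dots,L\}$, put $b_\pi:=(a,R,\omega_{\pi(0)},\dots,\omega_{\pi(k)})$. Products over $\pi$ run over all such maps.

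\begin{lemma}\label{Alg}
Under the assumptions of Theorem~\ref{Key}, there is a nonzero polynomial $P_T(\beta,\tau)$ for each type $T$, with $\deg_\beta P_T\le D$, such that
\begin{equation}\label{Prod}
\prod_T\prod_\pi P_T(b_\pi,V_L(b))=0\quad\text{for all}\quad L\ge k+1,\ b\in\mathscr U_L.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi_\mu:=\varphi-\mu\sum_i[q_i]_+^2$ and $f_\mu(x,\omega):=\max_y\Phi_\mu(x,y,\omega)$. By (A2) the maximizers exist and are locally bounded, so $f_\mu$ is continuous. On $X\times U$, the function $f_\mu$ decreases to $f$ as $\mu\to\infty$. Indeed, $f_\mu\ge f\ge0$ there, so the maximizers stay bounded and their cluster points satisfy all the constraints $q_i\le0$.

Let $H_\epsilon:=\R^n$ if $p\equiv0$, and $H_\epsilon:=\{x:|p(x)|=\epsilon\}$ otherwise. In the second case $|p|$ takes all sufficiently small positive values on any ball around a zero of $p$. So for small $\epsilon$ the set $H_\epsilon$ is a nonempty closed smooth manifold of dimension $k$, and $\dist(x,H_\epsilon)\to0$ as $\epsilon\to0$ whenever $p(x)=0$. Define
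\begin{align*}
\Psi(x,b)&:=\max\Big\{\nu(\|x-a\|^2-R^2),\ \max_i\nu\gamma_i(x),\ \max_lf_\mu(x,\omega_l)\Big\},\\
\widetilde V_L(b)&:=\min_{x\in H_\epsilon}\Psi(x,b).
\end{align*}
The function $\Psi$ is continuous, and it is coercive in $x$ locally uniformly in $b$. Hence $\widetilde V_L$ is continuous. We claim that
\begin{equation}\label{Lim}
V_L(b)=\lim_{\mu\to\infty}\ \lim_{\nu\to\infty}\ \lim_{\epsilon\to0}\widetilde V_L(b).
\end{equation}
The innermost limit is the minimum of $\Psi(\cdot,b)$ on $p^{-1}(0)$. By (A1), $\Psi=\max_lf_\mu$ on $X\cap\B_R(a)$. So this minimum is bounded as $\nu\to\infty$, and the minimizers cluster in $X\cap\B_R(a)$. The second limit is therefore the minimum of $\max_lf_\mu$ on $X\cap\B_R(a)$. This decreases to $V_L(b)$, because the infima over $\mu$ and over $x$ commute. This proves \eqref{Lim}.

Now fix $\mu,\nu$ and a small $\epsilon$, and let $x$ attain $\widetilde V_L(b)$. Near $x$, the maximum defining $f_\mu$ can be restricted to a compact set of $y$. By Lemma~\ref{Max} we can select $k+1$ functions among
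$$\nu(\|\cdot-a\|^2-R^2),\qquad\nu\gamma_i,\qquad\Phi_\mu(\cdot,y,\omega_l)$$
that all equal $\widetilde V_L(b)$ at $x$ and have a convex combination of gradients normal to $H_\epsilon$. Let $\lambda_0,\dots,\lambda_k$ be its weights. If the $j$th function is $\Phi_\mu(\cdot,y^j,\omega_l)$, then $y^j$ maximizes the $C^1$ function $\Phi_\mu(x,\cdot,\omega_l)$, so $\nabla_y\Phi_\mu=0$ there. At this point $\Phi_\mu$ has the same value and gradient as $\varphi-\mu\sum_{i\in I}q_i^2$, where $I:=\{i:q_i(x,y^j,\omega_l)>0\}$.

Choose $\pi$ whose image contains all the indices $l$ that occur. We obtain a Lagrangian $\LL(\cdot,b_\pi)$ whose derivatives in $y^j$ and $\lambda_j$ vanish at the point just constructed. Its derivative in $\kappa$ vanishes for the right choice of sign, and its derivative in $x$ vanishes for a suitable $\kappa$. Thus $\widetilde V_L(b)$ is a critical value of $\LL(\cdot,b_\pi)$.

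Let $\widetilde S_T,\widetilde P_T$ be the polynomials that Lemma~\ref{Crit} gives for the Lagrangian of type $T$. They depend on $\mu,\nu,\epsilon$, but not on $L$ or $b$. We have shown that
$$\prod_T\prod_\pi\widetilde P_T(b_\pi,\widetilde V_L(b))=0$$
whenever all $\widetilde S_T(b_\pi)$ are nonzero. These $b$ are dense, since each $\pi$ is injective. By continuity the identity holds on all of $\mathscr U_L$.

The $\widetilde P_T$ lie in a fixed finite-dimensional space of polynomials of degree at most $D$ in $\beta$. Scale them to have norm one. Take the three limits in \eqref{Lim} in turn, each along a sequence on which these finitely many polynomials converge. The limit polynomials have norm one and satisfy \eqref{Prod}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Key}]
We may assume that $\tau\le1$. Divide each $P_T$ by the highest power of its last variable that divides it, so that $P_T(\cdot,0)\not\equiv0$. Identity \eqref{Prod} remains true on $Q$, where $V_L>0$. Hence for each $b\in Q$ there are $T$ and $\pi$ with
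$$|P_T(b_\pi,0)|=|P_T(b_\pi,0)-P_T(b_\pi,V_L(b))|\le C\tau.$$
Here $C$ depends only on $B$ and the $P_T$. For fixed $T$ and $\pi$, Lemma~\ref{Vol} shows that this inequality holds on a fraction at most $C\tau^{1/D}/\delta$ of $Q$. There are at most $L^{k+1}$ maps $\pi$ and a fixed number of types. Therefore $1\le CL^{k+1}\tau^{1/D}/\delta$.
\end{proof}

For $x\in X$ and $\delta>0$ we shall use the cube
$$Q(x,\delta):=\{(a,R):\|a-x\|_\infty\le\delta/2,\ n\delta\le R\le(n+1)\delta\}.$$
Its points satisfy
\begin{equation}\label{Cube}
\|x-a\|<R\qquad\text{and}\qquad\B_R(a)\subset\B_{3n\delta}(x).
\end{equation}

\begin{corollary}\label{Cor}
In Theorem~\ref{Key}, suppose that $\omega$ is absent and that $f$ is continuous on $X$. For each compact set $K$ there is $C$ such that
$$\Delta(x,X\cap f^{-1}(0))\le Cf(x)^{1/D}\quad\text{for all}\quad x\in X\cap K.$$
\end{corollary}

\begin{proof}
Let $t$ be the left side, assume $t>0$, and put $\delta:=t/(6n)$ and $L:=k+1$. By \eqref{Cube}, $0<V_L\le f(x)$ on $Q(x,\delta)$. Apply Theorem~\ref{Key}.
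\end{proof}

\section{Error bounds for all and for generic parameters}\label{S4}

The first bound needs no assumption on the constraints.

\begin{theorem}\label{ThmAll}
For every $\rho>0$ and every compact set $K\subset\R^n$ there is $c>0$ such that
$$c\,\dist(x,\Z_\rho)\le[\psi_\rho(x)]^{1/N_1}\quad\text{for all}\quad x\in\Omega\cap K,$$
where $N_1=4(n^2+n+1)\binom{n^2+n}{n}(2d)^{n^2}$.
\end{theorem}

\begin{proof}
Put $D:=N_1/2$. The boundary $\partial\Omega$ is covered by the sets $X=\Omega\cap p^{-1}(0)$, where $p$ runs over the nonzero polynomials among the $g_i,h_j$. Fix such a nonempty $X$, and take $\varphi=\phi_\rho$ and $q_i=\gamma_i(y)$. Then $f=\psi_\rho$, $k=n-1$, and (A1), (A2) hold.

A Lagrangian with no term of the first form in \eqref{Terms} does not depend on $\beta$. For it, \eqref{Sys} has no solution unless $\tau$ is one of its finitely many critical values. Any other Lagrangian contains at most $n-1$ of the vectors $y^j$. Variables that do not occur do not affect the number of components, so we may group the variables of \eqref{Sys} as follows: $x$ together with $n-1$ vectors $y^j$; then $(\lambda,\kappa)$; then $\theta$. The sizes are $n^2,n,1$, and the degrees are at most $2d,1,2$. By Lemma~\ref{Bez} with $\ell=0$, the critical degree is at most
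$$\frac{(n^2+n+1)!}{(n^2)!\,n!}\,(2d)^{n^2}\cdot2=D.$$
Corollary~\ref{Cor} gives
\begin{equation}\label{Bd}
\Delta(z,\Z_\rho)\le C\psi_\rho(z)^{1/D}\quad\text{on each compact subset of }\partial\Omega.
\end{equation}

Next take $p\equiv0$ and $\varphi=\|F(x)\|^2$, with no $y$ and no $q_i$. The blocks $x,\lambda,\theta$ have sizes $n,n,1$ and degrees at most $2d,1,2$, so the critical degree is again at most $D$. Since $\Omega\cap F^{-1}(0)\subset\Z_\rho$, we get
\begin{equation}\label{Int}
\Delta(x,\Z_\rho)\le C\|F(x)\|^{2/D}\quad\text{on }\Omega\cap K.
\end{equation}

Let $x\in\Omega\cap K$. Let $u$ be the largest number in $[0,1]$ such that the segment from $x$ to $z:=x-uF(x)/\rho$ lies in $\Omega$. Then
$$\psi_\rho(x)\ge\phi_\rho(x,z)=\frac{2u-u^2}{2\rho}\|F(x)\|^2\ge\frac\rho2\|x-z\|^2.$$
If $u=1$, then $\|F(x)\|^2\le2\rho\psi_\rho(x)$ and we use \eqref{Int}. If $u<1$, then $z$ lies in a fixed compact subset of $\partial\Omega$. Since $\psi_\rho$ is locally Lipschitz, $\psi_\rho(z)\le C\psi_\rho(x)^{1/2}$, and \eqref{Bd} yields
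$$\Delta(x,\Z_\rho)\le\|x-z\|+\Delta(z,\Z_\rho)\le C\psi_\rho(x)^{1/2}+C\psi_\rho(x)^{1/(2D)}.$$
As $\psi_\rho$ is bounded on $K$, the theorem follows in both cases.
\end{proof}

\begin{remark}
From $n+1\le\frac43(\frac32)^n$ we get $\binom{n^2+n}{n}\le(\mathrm e(n+1))^n\le4^n(\frac32)^{n^2}$. Also $8(n^2+n+1)\le24^n$. Hence, for all $n,d,r,s$,
$$N_1\le\tfrac12\,96^n(3d)^{n^2}<\tfrac12\,216^n(3d)^{n^2}\le N_{\rm DP}.$$
\end{remark}

We now let the parameter vary. On $\Omega$ we have $0\le\psi_{\rho+\sigma}\le\psi_\rho$ for $\sigma>0$, so $\Z_\rho\subset\Z_{\rho+\sigma}$.

\begin{definition}
A number $\rho>0$ is {\em regular} if for every $R>0$ there is $C$ such that
\begin{equation}\label{Reg}
\Delta(z,\Z_\rho)^{n+1}\le C\sigma\quad\text{for all}\quad\sigma>0,\ z\in\Z_{\rho+\sigma}\cap\B_R(0).
\end{equation}
\end{definition}

The next lemma is a weak form of the generic Lipschitz continuity of semialgebraic set-valued maps, due to Daniilidis and Pang \cite{DaP}. It has a short direct proof.

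\begin{lemma}\label{Fin}
All but finitely many $\rho>0$ are regular. If $\Omega$ is convex, all are.
\end{lemma}

\begin{proof}
The function $J(\rho):=\int_{\R^n}\Delta(a,\Z_\rho)\exp(-\|a\|^2)\,da$ is bounded and nonincreasing, hence differentiable almost everywhere. At a point $\rho$ of differentiability, $J(\rho)-J(\rho+\sigma)\le C\sigma$ for all $\sigma>0$. Let $z\in\Z_{\rho+\sigma}\cap\B_R(0)$ and $t:=\Delta(z,\Z_\rho)$. The function $\Delta(\cdot,\Z_\rho)-\Delta(\cdot,\Z_{\rho+\sigma})$ is nonnegative, and it is at least $t/2$ on $\B_{t/4}(z)$. Hence $t^{n+1}\le C(J(\rho)-J(\rho+\sigma))$, with $C$ depending only on $R$ and $n$. So almost every $\rho$ is regular. Regularity is a first-order condition, so the remaining values form a semialgebraic null set, which is finite.

If $\Omega$ is convex, then $\Z_\rho$ is the solution set of \eqref{VI} for every $\rho$ \cite[Theorem~10.2.3]{FP}, and the left side of \eqref{Reg} vanishes.
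\end{proof}

\begin{theorem}\label{ThmGeneric}
Let {\rm(MFCQ)} hold on $\Omega$ and let $\rho$ be regular. For every compact set $K\subset\R^n$ there is $c>0$ such that
$$c\,\dist(x,\Z_\rho)\le[\psi_\rho(x)]^{1/N_2}\quad\text{for all}\quad x\in\Omega\cap K,$$
where $N_2=(111n)^{3n+5}d^n$. In particular, this holds for all $\rho$ outside a finite set that does not depend on $K$, and for all $\rho$ if $\Omega$ is convex.
\end{theorem}

\begin{proof}
Put $K':=K+\B_1(0)$.

{\em Step 1: exact penalization.}
Let $z\in K'$ and $\|w\|\le1$. Comparing $z+w$ with a nearest point of $\Omega$ gives $\phi_\rho(z,z+w)\le\psi_\rho(z)+C\dist(z+w,\Omega)$. By Theorem~\ref{Rob} there is $\Lambda>0$ such that the polynomials
$$\Gamma_i(z,w):=\phi_\rho(z,z+w)-\Lambda\gamma_i(z+w)=-\langle F(z),w\rangle-\frac\rho2\|w\|^2-\Lambda\gamma_i(z+w)$$
satisfy
\begin{equation}\label{Pen}
\min_i\Gamma_i(z,w)\le\psi_\rho(z)\quad\text{for all}\quad z\in K',\ \|w\|\le1.
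\end{equation}

{\em Step 2: models that are linear in $w$.}
Let $A_i(z,w)$ be the part of $\Gamma_i$ of degree at most one in $w$, and let $B_i(z,w)$ be the part of degree two. Both have degree at most $d$ in $z$. Let
$$U:=\{\omega=(\zeta,\eta)\in\R^n\times\R:\|\zeta\|<2,\ 0<\eta<1/(3n)\}.$$
For $\omega\in U$ consider the thin truncated cone
$$\mathscr C(\omega):=\{(u,w)\in\R\times\R^n:0\le u\le\eta,\ \|w-u\zeta\|_\infty\le\eta u\}.$$
On it $\|w\|\le3u\le1$, and so $\|w\|^3\le27\eta u^2$. For $z\in K'$ we also have
$$|B_i(z,w)-u^2B_i(z,\zeta)|\le C\|w-u\zeta\|\,\|w+u\zeta\|\le C\eta u^2.$$
Hence there is $M\ge1$ such that the polynomials
$$\Theta_i(z,u,w,\omega):=A_i(z,w)+u^2B_i(z,\zeta)-M\eta u^2$$
satisfy
\begin{equation}\label{Model}
\Gamma_i-2M\eta u^2\le\Theta_i\le\Gamma_i\quad\text{for}\quad z\in K',\ \omega\in U,\ (u,w)\in\mathscr C(\omega).
\end{equation}
Define
$$f(z,\omega):=\max\{v:(u,w)\in\mathscr C(\omega),\ v\le1,\ v\le\Theta_i(z,u,w,\omega)\text{ for all }i\}.$$
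The substitution $u=\eta u'$, $w=u(\zeta+\eta w')$ expresses $f$ as a maximum over the fixed compact set $[0,1]\times[-1,1]^n$, so $f$ is continuous. By \eqref{Pen} and \eqref{Model},
\begin{equation}\label{Below}
f(z,\omega)\le\psi_\rho(z)\quad\text{for all}\quad z\in K',\ \omega\in U.
\end{equation}

{\em Step 3: the critical degree.}
The function $f$ has the form of Section~\ref{S3}, with $p\equiv0$, $X=\Omega$, $k=n$, $y=(u,w,v)$ and $\varphi=v$. The $q_i$ are
$$v-1,\qquad -u,\qquad u-\eta,\qquad\pm(w_j-u\zeta_j)-\eta u,\qquad v-\Theta_i.$$
Assumption (A1) holds because $y=0$ is feasible for $z\in\Omega$. Assumption (A2) holds because a lower bound on $\varphi-\sum[q_i]_+^2$ bounds $v$, then $u$, then $w$.

Each $q_i$ has degree at most $d$ in $z$, at most $4$ in $(u,\omega)$, and at most $1$ in $(w,v)$. Group the variables of \eqref{Sys} into the blocks
$$x,\qquad(\lambda,u^0,\dots,u^n,\theta),\qquad(w^0,v^0,\dots,w^n,v^n),$$
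of sizes $n$, $2n+2$ and $(n+1)^2$. Their total size is $m:=n^2+5n+3$. In these blocks a Lagrangian has degrees at most $2d,9,2$. Its derivatives with respect to the third block have degrees at most $2d,9,1$, and \eqref{Sys} has only $3n+2$ other equations. By Lemma~\ref{Bez} with $\ell=3n+2$, the critical degree is at most
$$2^{3n+2}\frac{m^{3n+2}}{n!\,(2n+2)!}(2d)^n9^{2n+2}\le(36\,\mathrm e\,n)^n\Big(\frac{81\,\mathrm e\,n}2\Big)^{2n+2}d^n\le D:=(111n)^{3n+2}d^n.$$
Here we used $j!\ge(j/\mathrm e)^j$, $m/n\le9n$ and $m/(2n+2)\le9n/4$.

{\em Step 4: a cube of parameters.}
Let $x\in\Omega\cap K$, $t:=\Delta(x,\Z_\rho)>0$ and $\tau:=\psi_\rho(x)$. Put
$$\sigma:=c_1t^{n+1},\qquad\eta_0:=\frac{\sigma}{10M},\qquad\delta:=c_2\sigma^3,$$
where $c_1,c_2>0$ are chosen as follows, independently of $x$. On $\B_{t/2}(x)$ we have $\Delta(\cdot,\Z_\rho)\ge t/2$. So by \eqref{Reg} we can fix $c_1\le1/n$ such that
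\begin{equation}\label{Empty}
\B_{t/2}(x)\cap\Z_{\rho+\sigma}=\emptyset.
\end{equation}
Let $C_0:=1+3n\,\mathrm{Lip}(\psi_\rho|_{K'})$, and fix $c_2$ so small that
$$\delta\le\eta_0,\qquad3n\delta\le t/2,\qquad2C_0\delta\le\sigma\eta_0^2.$$
If $\tau\ge\delta$, then $t^{N_2}\le t^{3(n+1)}\le C\tau$, as required. So assume $\tau<\delta$. Then $\psi_\rho\le C_0\delta$ on $\B_{3n\delta}(x)$.

Choose unit vectors $\bar\zeta_1,\dots,\bar\zeta_L$, with $n+1\le L\le C\sigma^{1-n}$, such that every unit vector is within $\eta_0/2$ of one of them. Let $Q\subset\mathscr U_L$ be the cube of edge $\delta$ given by
$$(a,R)\in Q(x,\delta),\qquad\|\zeta_l-\bar\zeta_l\|_\infty\le\delta/2,\qquad\eta_0\le\eta_l\le\eta_0+\delta\quad(1\le l\le L).$$
Its coordinates are bounded independently of $x$. By \eqref{Cube} and \eqref{Below}, $V_L\le\tau$ on $Q$.

{\em Step 5: positivity of $V_L$.}
Let $b\in Q$ and $z\in\Omega\cap\B_R(a)$. By \eqref{Cube} and \eqref{Empty}, $\psi_{\rho+\sigma}(z)>0$. So there is $w$ with $z+w\in\Omega$ and
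$$\frac\sigma2\|w\|^2<\phi_\rho(z,z+w)\le\psi_\rho(z)\le C_0\delta.$$
Hence $u:=\|w\|$ satisfies $0<u\le\eta_0$. For some $l$ we have $\|w/u-\zeta_l\|_\infty\le\eta_0/2+\delta/2\le\eta_l$, so $(u,w)\in\mathscr C(\omega_l)$. Since $\gamma_i(z+w)\le0$ and $\eta_l\le2\eta_0$, inequality \eqref{Model} gives, for every $i$,
$$\Theta_i(z,u,w,\omega_l)\ge\phi_\rho(z,z+w)-4M\eta_0u^2>\frac{\sigma u^2}{10}>0.$$
Thus $\max_lf(z,\omega_l)>0$. By continuity and compactness, $V_L(b)>0$.

Theorem~\ref{Key} now yields
$$c_2\sigma^3\le CL^{n+1}\tau^{1/D}\le C\sigma^{1-n^2}\tau^{1/D},$$
that is, $t^{(n+1)(n^2+2)D}\le C\tau$. Since $t\le1$ and $(n+1)(n^2+2)D\le N_2$, the proof is complete.
\end{proof}

\begin{remark}
Condition (MFCQ) entered only through the conclusion of Theorem~\ref{Rob}. So Theorem~\ref{ThmGeneric} holds for every constraint system that satisfies this linear error bound.
\end{remark}

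\section{Lower bounds for the exponents}\label{S5}

The first example, which is \cite[Example~1]{Kollar} in the present language, shows that the order $d^n$ in Theorem~\ref{ThmGeneric} is optimal.

\begin{example}
Let $\Omega=\R^n$ and $F(x)=(x_2-x_1^d,\dots,x_n-x_{n-1}^d,x_n^d)$. Then $\psi_\rho=\|F\|^2/(2\rho)$ and $\Z_\rho=\{0\}$. At $(t,t^d,\dots,t^{d^{n-1}})$ we have $\psi_\rho=t^{2d^n}/(2\rho)$. So for every $\rho$, each admissible $N$ is at least $2d^n$.
\end{example}

The other two examples come from one construction. Let $n\ge4$, $d\ge4$, $m:=\lfloor d/2\rfloor$, $D_j:=m^{n-j}$ and
$$N_0:=\prod_{j=3}^{n-1}(D_j+1)>m^{(n-2)(n-3)/2}.$$
Write $y'=(y_2,\dots,y_n)$ and $\chi(y):=\frac12(\|y\|^2-1)$, and let $e_1,\dots,e_n$ be the standard basis. Put $G_n(y):=(y_1,\dots,y_{n-1})$ and, for $3\le j\le n-1$,
$$G_j(y):=\big(y_1,\dots,y_{j-2},\ y_{j-1}-y_{j+1}^m,\ (y_i-y_{i+1}^m)_{j<i<n},\ y_{j-1}y_n\big).$$
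The map $G_j$ does not involve $y_j$, and its zero set is the axis $\R e_j$. Let
$$\Sigma:=\{e_1,\ -e_3,\dots,-e_n,\ e_{n-1},\ e_n\}.$$
For $\epsilon>0$ define $\Omega$ by the following conditions, which amount to polynomial inequalities of degree at most $d$:
\begin{align}
&\|G_j(y)\|_\infty-2\|G_j(y)\|^2\le\chi(y)\qquad(3\le j\le n),\label{Ca}\\
&(1-y_1)(2y_1-1)\le0,\label{Cb}\\
&\langle v,y\rangle\le\tfrac12\qquad(v\in\{\pm e_1,\dots,\pm e_n\}\setminus\Sigma),\label{Cc}\\
&\vartheta(y):=\chi(y)^2+\sum_{i<l}y_i^2y_l^2\le\epsilon.\notag
\end{align}
Finally, let $Y:=\{y\in\Omega:y_1=0\}$, and for $x'=(x_2,\dots,x_n)$ put
\begin{equation}\label{Id}
\begin{split}
\Xi(x',y)&:=\langle x',y'\rangle-\tfrac12\|x'\|^2y_1-\chi(y)\\
&\phantom{:}=\big(1+\tfrac12\|x'\|^2\big)(1-y_1)-\tfrac12\|(1,x')-y\|^2.
\end{split}
\end{equation}

\begin{lemma}\label{Con}
For all sufficiently small $\epsilon$ the following hold.
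\begin{enumerate}[{\rm(i)}]
\item The set $\Omega$ is compact, satisfies {\rm(MFCQ)}, and coincides with $\{y_1\ge1\}$ near $e_1$.
\item If $\Xi(x',y)\le0$ for all $y\in Y$, then $x_2\le0$.
\item There is a polynomial curve $x'(t)$, with $x'(0)=0$ and $x_2(t)=t$, such that $\Xi(x'(t),y)\le Ct^{N_0}$ for all $y\in\Omega$ and all small $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polynomial $\vartheta$ is coercive and vanishes exactly at the points $\pm e_i$. For $i\ne j$, the vector $G_j(\pm e_i)$ is nonzero with integer entries, so \eqref{Ca} is strict at $\pm e_i$. Therefore $\Omega$ is compact, contains $\Sigma$, and shrinks to $\Sigma$ as $\epsilon\to0$.

Among \eqref{Ca}--\eqref{Cc}, only \eqref{Cb} is active at $e_1$, and only the inequalities \eqref{Ca} with index $j$ are active at $\pm e_j\in\Sigma$ for $j\ge3$. At each $v\in\Sigma$, every active constraint has derivative $-1$ in the direction $v$. So the system \eqref{Ca}--\eqref{Cc}, written as $g_i\le0$, satisfies (MFCQ) near $\Sigma$.

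Suppose that the full system violates (MFCQ) at $y\in\Omega$. By Gordan's theorem, a nontrivial nonnegative combination of the active gradients vanishes, and it must involve $\nabla\vartheta(y)$. Then $\epsilon$ is a critical value of the polynomial $(y,\mu)\mapsto\vartheta(y)+\sum_i\mu_i^2g_i(y)$. This excludes only finitely many $\epsilon$; compare \cite{BHP}.

(ii) The points $\pm e_n,\pm e_{n-1}\in Y$ give $x_n=x_{n-1}=0$. Suppose that $x_j=\dots=x_n=0$, where $3\le j\le n-1$. For small $u>0$, define $y$ near $-e_j$ by
$$y_1=\dots=y_{j-2}=0,\quad y_{j-1}=u^{D_j},\quad y_i=u^{D_i}\ (i>j),\quad\chi(y)=u^{D_j+1}.$$
Then $G_j(y)=(0,\dots,0,u^{D_j+1})$, so $y\in Y$. Hence $x_{j-1}u^{D_j}\le u^{D_j+1}$, and letting $u\to0$ gives $x_{j-1}\le0$. If $j\ge4$, the point $-e_{j-1}\in Y$ then gives $x_{j-1}=0$. Descending induction on $j$ proves (ii).

(iii) Let $y\in\Omega$ be near $\pm e_j\in\Sigma$, $j\ge3$, and put $\alpha:=\|G_j(y)\|_\infty$. For small $\epsilon$ we have $\chi(y)\ge\alpha/2$, $\frac12\le|y_j|\le2$, and $|y_i|\le1$ for $i\ne j$. If $j\le n-1$, successive substitution gives $|y_{j-1}-y_n^{D_j}|\le C\alpha$. Together with $|y_{j-1}y_n|\le\alpha$, this yields $|y_n|^{D_j+1}\le C\alpha$, and so $|y_{j-1}|\le C\alpha^{D_j/(D_j+1)}$. By Young's inequality there is $C_1$, independent of $j$ and $y$, such that
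$$u|y_{j-1}|\le\alpha/4+C_1u^{D_j+1}\quad\text{for all}\quad u\ge0.$$

Define the curve by $x_2=t$, $x_j=4C_1x_{j-1}^{D_j+1}$ for $3\le j\le n-1$, and $x_n=0$. Then $x_{n-1}$ is a constant multiple of $t^{N_0}$. Let $t$ be small and $3\le j\le n-1$. The terms of $\langle x',y'\rangle-\frac12\|x'\|^2y_1$ that contain $y_1,\dots,y_{j-2}$ add up to at most $\alpha/4$. Also $\sum_{i>j}x_i\le x_j/4$. Hence
$$\Xi(x',y)\le C_1x_{j-1}^{D_j+1}+x_jy_j+\sum_{i>j}x_i\le x_j\big(y_j+\tfrac12\big).$$
This is nonpositive near $-e_j$, and at most $3x_{n-1}$ near $e_{n-1}$. Near $\pm e_n$ we have $\Xi\le\alpha/4-\alpha/2\le0$, since $x_n=0$. Near $e_1$ we have $y_1\ge1$, so $\Xi\le0$ by \eqref{Id}.
\end{proof}

\begin{example}[exceptional values occur]\label{ExExc}
Fix $\rho>0$, take $\Omega$ from Lemma~\ref{Con}, and let $F(x):=\rho(1+\frac12\|x'\|^2)e_1$. By \eqref{Id}, $\phi_\rho((1,x'),y)=\rho\,\Xi(x',y)$. Since $F$ never vanishes, $\psi_\rho>0$ in the interior of $\Omega$. So the points of $\Z_\rho$ near $e_1$ have $x_1=1$, and they have $x_2\le0$ by Lemma~\ref{Con}(ii). For small $t\ge0$, the point $x(t):=(1,x'(t))\in\Omega$ therefore satisfies
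$$\dist(x(t),\Z_\rho)\ge t\qquad\text{and}\qquad\psi_\rho(x(t))\le Ct^{N_0}.$$
Thus (MFCQ) holds and $e_1\in\Z_\rho$, but every admissible $N$ is at least $N_0$. For $n\ge7$ and large $d$ this exceeds $N_2$.
\end{example}

\begin{example}[a constraint qualification is needed]\label{ExNoCQ}
Let
$$\mathscr T:=\{\lambda(y',\chi(y),1):\lambda\ge0,\ y\in Y\}\subset\R^{n+1}.$$
This cone is defined by polynomials of degree at most $d$ in $w\in\R^{n+1}$. To see this, homogenize the constraints of the compact set $\{(y',\chi(y)):y\in Y\}$, and add $w_{n+1}\ge0$ and $\|w\|^2\le Cw_{n+1}^2$. On $\R^{n-1}\times\mathscr T\subset\R^{2n}$ consider the map
$$F(x',w):=\big((\|w\|^2,0,\dots,0),\ (-x',1,0)\big).$$
Moving $x'$ alone shows that $\psi_\rho(x',w)\ge\|w\|^4/(2\rho)$. Maximizing along the rays of $\mathscr T$ gives
$$\psi_\rho(x',0)=\max_{y\in Y}\frac{[\Xi(x',y)]_+^2}{2\rho\,(1+\|y'\|^2+\chi(y)^2)}.$$
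By Lemma~\ref{Con}, the set $\Z_\rho$ contains the origin and lies in $\{w=0,\ x_2\le0\}$, while $\psi_\rho(x'(t),0)\le Ct^{2N_0}$. So for every $\rho$, each admissible $N$ is at least $2N_0$. For $n\ge9$ this grows faster than $d^{2n}$.
\end{example}

\begin{remark}
Two questions remain open. First, the worst order in $d$ over all $\rho$ lies between $d^{(n-2)(n-3)/2}$ and $d^{\,n^2}$ for $n\ge4$, and we have not determined it. Second, the factor $(111n)^{3n+5}$ in Theorem~\ref{ThmGeneric} has not been optimized. For small $d$, Theorem~\ref{ThmAll}, or \cite[Theorem~4.2]{DP} when $\Omega$ is convex and has few constraints, can give a smaller number.
\end{remark}

\end{document}
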